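# A spectral threshold for improving Halpern-type extragradient methods on monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The explicit Halpern-type extragradient algorithm of Muangchoo is tested on the Volterra operator, whose singular values decay like $1/k$. We ask how much any method can gain from such decay. We consider variational inequalities in an infinite-dimensional Hilbert space whose operator is monotone and continuously differentiable on the whole space. At every point, the $k$-th singular value of the derivative is at most $Lk^{-p}$, and a solution lies within distance $D$ of the starting point. Only operator evaluations are counted. For $p>1$, the optimal worst-case residual after $n$ evaluations has exact order $LDn^{-p}$. For $0<p\le1$, it lies between constant multiples of $LD/(n\log^2n)$ and $LD/n$, and the best iterate of the Halpern-type algorithm, with suitable parameters, attains the latter bound. Thus the Volterra decay is the threshold beyond which this algorithm can be improved by a power of $n$. The lower bounds also hold for randomized methods. For unconstrained convex minimization the threshold is $p=2$.

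**Keywords:** Equilibrium problem, variational inequality problem, Halpern iteration, singular values, lower complexity bound, cutting-plane method.

**2020 MSC:** 47J25, 47H05, 90C33, 90C60.

## 1. Introduction

Let $\mathcal C$ be a non-empty closed convex subset of an infinite-dimensional real Hilbert space $\mathcal H$. The equilibrium problem [5] for a bi-function $f$ asks for $u^*\in\mathcal C$ with $f(u^*,y)\ge0$ for all $y\in\mathcal C$. For $f(u,y)=\langle F(u),y-u\rangle$ it becomes the variational inequality
$$\text{find } u^*\in\mathcal C \text{ with } \langle F(u^*),y-u^*\rangle\ge0,\quad\forall y\in\mathcal C. \tag{VIP}$$
When $F$ is $L$-Lipschitz, we measure accuracy by the residual
$$r(x)=L\,\|x-P_{\mathcal C}(x-F(x)/L)\|,$$
which equals $\|F(x)\|$ if $\mathcal C=\mathcal H$.

Building on [9, 13, 15], Muangchoo [21] studied the strong convergence of an explicit Halpern-type method for pseudo-monotone equilibrium problems. For (VIP) the method reads
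$$\begin{cases}y_n=P_{\mathcal C}(u_n-\zeta_nF(u_n)),\\ t_n=P_{\mathcal H_n}(u_n-\zeta_nF(y_n)),\\ u_{n+1}=\alpha_nu_0+(1-\alpha_n)t_n,\end{cases}\tag{1.1}$$
where $\mathcal H_n=\{z:\langle u_n-\zeta_nF(u_n)-y_n,z-y_n\rangle\le0\}$. With a parameter $\mu\in(0,1)$, the next step size is
$$\zeta_{n+1}=\min\Big\{\zeta_n,\ \frac{\mu\|u_n-y_n\|^2+\mu\|t_n-y_n\|^2}{2\langle F(u_n)-F(y_n),t_n-y_n\rangle}\Big\}$$
if the denominator is positive, and $\zeta_n$ otherwise. No rate is given in [21].

For monotone problems with a solution at distance at most $D$, anchored methods reach residual $O(LD/n)$ after $n$ evaluations, and this order is optimal [7, 11, 23, 29]. However, the hard operators in these lower bounds have about $n$ singular values of order $L$. The infinite-dimensional test problem of [21] is quite different. Its operator is the Volterra integral operator, with singular values of order $1/k$.

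Suppose that the singular values of $F'(x)$ are at most $Lk^{-p}$ at every $x$. The known linear examples then give only a lower bound of order $LDn^{-1-p}$, and Krylov methods attain this order on skew-adjoint affine equations (Example 5.2). For a nonlinear operator the singular directions move with $x$, and it is not clear that any gain survives.

The closest earlier work we know is by Liu, Zhao, Xu, Yue and Fang [18]. They impose pointwise spectral bounds on Hessians and obtain faster minimization methods for quadratic functions and for functions with a Lipschitz Hessian. Other ways of beating $1/n$ use higher derivatives [14] or finite dimension [2, 22]. This leaves the following question:

*"How fast must the singular values of the derivative decay before some method beats (1.1) by a power of $n$, and what is the best rate then?"*

We show that the optimal exponent is $\max\{1,p\}$. For monotone $C^1$ operators on $\mathcal H$, and counting only evaluations of $F$, our contributions are as follows.

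- For $p\le1$, no deterministic or randomized method guarantees a residual of smaller order than $LD/(n\log^2n)$. The best iterate of (1.1), with $\zeta_0=\mu/L$ and $\alpha_n=1/(n+2)$, attains $O(LD/n)$.
- For $p>1$, the optimal residual has exact order $LDn^{-p}$. The lower bound holds without constraints, and the upper bound holds for every $\mathcal C$.
- For arbitrary singular value bounds $\lambda_k$, the number of evaluations needed for residual $\varepsilon$ is $\min_k k(1+\lambda_kD/\varepsilon)$, up to logarithmic factors.
- For unconstrained convex minimization the optimal exponent is $\max\{2,p\}$, and the order is exact for $p>2$.

Section 2 fixes the model and collects known results. Section 3 proves the lower and upper bounds. Section 4 applies them to (1.1), to general spectra, and to minimization and fixed point problems. Section 5 gives two illustrations.

## 2. Preliminaries

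We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$, and $a\lesssim_pb$ if $c$ may depend on $p$. We put $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. The singular values of a bounded linear operator are
$$s_k(T)=\inf\{\|T-T_0\|:\operatorname{rank}T_0<k\}.$$
They satisfy $s_{i+j-1}(ST)\le s_i(S)s_j(T)$.

Let $F$ be monotone and $L$-Lipschitz. For $\kappa>0$ and $a\in\mathcal H$, the resolvent $J_\kappa a$ is the unique solution of (VIP) for the operator $F+\kappa(\cdot-a)$. The following facts are standard consequences of the properties of projections and resolvents [4].

**Lemma 2.1.**

(i) $J_\kappa$ is nonexpansive, its fixed points are the solutions $u^*$ of (VIP), and $\|J_\kappa a-a\|^2+\|J_\kappa a-u^*\|^2\le\|a-u^*\|^2$.

(ii) The function $r$ is $3L$-Lipschitz, and $r(J_\kappa a)\le\kappa\|J_\kappa a-a\|$.

(iii) If $0<\zeta\le1/L$, then $r(x)\le\zeta^{-1}\|x-P_{\mathcal C}(x-\zeta F(x))\|$.

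**Lemma 2.2** ([17]). *Let $T$ be nonexpansive with a fixed point $z^*$, and let $z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}Tz_n$. Then $\|z_n-Tz_n\|\le2\|z_0-z^*\|/(n+1)$.*

**Lemma 2.3** (Grünbaum's inequality; see [19]). *Under a log-concave probability density on $\mathbb R^d$, every closed half-space containing the barycenter has probability at least $1/e$.*

**Lemma 2.4** ([26]). *If $\xi_1,\dots,\xi_N$ are centered and jointly Gaussian, then $\mathbb P(|\xi_i|\le1\ \forall i)\ge\prod_i\mathbb P(|\xi_i|\le1)$.*

**Lemma 2.5** ([3, Chapter 9]). *Let a finite measure $\nu$ on $\mathbb R^d$ have a density that is positive exactly on a non-empty open convex set $K$. Suppose that $\psi(\eta)=\log\int e^{\langle\eta,z\rangle}d\nu(z)$ is finite everywhere. Then $\nabla\psi$ is a diffeomorphism of $\mathbb R^d$ onto $K$. The convex conjugate $\psi^*$ is differentiable on $K$, with $\nabla\psi^*=(\nabla\psi)^{-1}$.*

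Fix a non-increasing positive sequence $\lambda=(\lambda_k)$ and put $L=\lambda_1$. Fix also $D>0$ and $u_0\in\mathcal C$. We work under the following hypotheses.

(M1) $F:\mathcal H\to\mathcal H$ is monotone and continuously differentiable.

(M2) $s_k(F'(x))\le\lambda_k$ for all $x\in\mathcal H$ and $k\ge1$.

(M3) (VIP) has a solution $u^*$ with $\|u^*-u_0\|\le D$.

An *$n$-evaluation method* knows $\mathcal C,u_0,D$ and $\lambda$. It evaluates $F$ at $x_1,\dots,x_n$ and returns $x_{n+1}$, each point being a function of the previous answers. A randomized method also uses a random seed, and its rules are required to be measurable. All other computation is free. We denote by $e_n(\lambda)$ the infimum, over deterministic $n$-evaluation methods, of the supremum of $r(x_{n+1})$ over all problems satisfying (M1)–(M3).

## 3. Main results

We begin with the hard operator. As in the lower bounds of [12, 24], it is built from slightly staggered coordinates, so that an evaluation uncovers only one of them. The new ingredient is a coupling of each coordinate with the total mass after it. This coupling vanishes at the last uncovered coordinate, so it reveals nothing. It makes most of the earlier coordinates insensitive, which forces the singular values to decay.

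**Construction 1.** Fix an integer $m\ge2$ and $\beta\in\{0,1\}$. Let $\mathcal K$ be the set of powers of two in $[1,m]$, and choose weights $w_k>0$ with $\sum_{k\in\mathcal K}w_k\le1$. Put
$$\Delta=\Big\{q\in\mathbb R^m:q\ge0,\ \sum_iq_i\le1\Big\},\qquad Q_i=\sum_{j>i}q_j\quad(0\le i\le m).$$
For $a,Q\ge0$ and $k\in\mathcal K$, write $t=(Q-ka)_+$ and define
$$A_k(a,Q)=-\beta t-\frac km\sqrt t,\qquad B_k(a,Q)=\beta\,\frac{Q-t}k+\frac{\sqrt t+\sqrt Q}m.$$
With $\chi(a)=a/m+\min\{ma,1/m\}$, define $U:\Delta\to\mathbb R^m$ by
$$U_j(q)=\chi(q_j)+\beta\sum_{i\le j}q_i+\sum_{k\in\mathcal K}w_k\Big(A_k(q_j,Q_j)+\sum_{i<j}B_k(q_i,Q_i)\Big).$$
Finally, let $d_i(q)$ be the largest of the following numbers:

- $1/m+\beta/2$;
- $m$, provided that $q_i<m^{-2}$;
- $w_k\big(\beta k+k^2/(8m\sqrt{Q_i})\big)$, for each $k\in\mathcal K$ with $Q_i>kq_i$.

**Lemma 3.1.** *The map $U$ is strongly monotone with modulus $1/m+\beta/2$. Moreover, every $q^\circ\in\Delta$ has a neighborhood in $\Delta$ on which*
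$$\langle U(q)-U(q'),q-q'\rangle\ge\sum_id_i(q^\circ)(q_i-q_i')^2. \tag{3.1}$$

*Proof.* Let $\delta$ denote the difference between the values at $q$ and $q'$. Changing the order of summation gives
$$\begin{aligned}\langle\delta U,\delta q\rangle={}&\sum_i\delta\chi(q_i)\,\delta q_i+\frac\beta2\big(\|\delta q\|^2+(\delta Q_0)^2\big)\\&+\sum_{k,i}w_k\big[\delta A_k(q_i,Q_i)\,\delta q_i+\delta B_k(q_i,Q_i)\,\delta Q_i\big].\end{aligned}$$
Fix $k$ and $i$, and write $a=q_i$, $Q=Q_i$, $z=Q-ka$ and $t=z_+$. Since $k\,\delta a=\delta Q-\delta z$, the square bracket equals
$$\frac\beta k\Big[(\delta Q-\delta t)^2+\delta t\,(\delta z-\delta t)\Big]+\frac1m\Big[\delta(\sqrt t)\,\delta z+\delta(\sqrt Q)\,\delta Q\Big]. \tag{3.2}$$
All four terms are non-negative, because $t$, $\sqrt t$ and $z-t$ are non-decreasing functions of $z$. The slope of $\chi$ is at least $1/m$, so the first claim follows.

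If $q_i^\circ<m^{-2}$, then $\chi$ has slope at least $m$ near $q_i^\circ$. If $Q_i^\circ>kq_i^\circ$, then near $q^\circ$ we have $0<t=z\le Q\le4Q_i^\circ$. There (3.2) is at least
$$\beta k(\delta a)^2+\frac{(\delta z)^2+(\delta Q)^2}{4m\sqrt{Q_i^\circ}}\ge\Big(\beta k+\frac{k^2}{8m\sqrt{Q_i^\circ}}\Big)(\delta a)^2.$$
This proves (3.1). □

For $u\in\mathbb R^m$, let $q(u)$ be the unique solution of the variational inequality for $U-u$ on $\Delta$. Equivalently, $q=q(u)\in\Delta$ and, for some $\nu\ge0$,
$$\nu(1-Q_0)=0,\qquad u_j\le U_j(q)+\nu\quad\text{for all } j,\text{ with equality if }q_j>0. \tag{3.3}$$
Adding two such variational inequalities gives
$$\langle u-u',q(u)-q(u')\rangle\ge\langle U(q(u))-U(q(u')),q(u)-q(u')\rangle. \tag{3.4}$$
Hence $q(\cdot)$ is monotone and $m$-Lipschitz. Let $q^{[i]}(u)$ be the solution on the face $\{q\in\Delta:Q_i=0\}$. It depends only on $u_1,\dots,u_i$.

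**Lemma 3.2.**

(i) *If $u\le0$, then $q(u)=0$.*

(ii) *If $u_m\ge1$, then $\sum_iq_i(u)\ge1/36$.*

(iii) *If $u_j\le u_i-2/m$ for all $j>i$, then $q(u)=q^{[i]}(u)$.*

*Proof.* Part (i) follows from $U(0)=0$.

For (ii), note that $A_k\le0$, $B_k(a,Q)\le a+2\sqrt Q/m$ and $\chi(a)\le a+\sqrt a$. Therefore
$$U_m(q)\le3Q_0+3\sqrt{Q_0}\le6\sqrt{Q_0}. \tag{3.5}$$
Either $Q_0=1$, or $\nu=0$ and (3.3) gives $1\le6\sqrt{Q_0}$.

For (iii), the point $q=q^{[i]}(u)$ satisfies (3.3) for $j\le i$. Since $A_k(a,0)=B_k(a,0)=0$, for $j>i$ we have
$$U_j(q)+\nu=U_i(q)-\chi(q_i)+\nu\ge u_i-2/m\ge u_j.$$
Thus (3.3) holds for every $j$. □

Let $\varrho$ be a smooth probability density on $\mathbb R^m$, supported in the ball of radius $\varepsilon_0\le1/m$ about the origin. Define
$$b_j=2+\frac{6(m-j)}m,\qquad G(x)=-(q*\varrho)(b-x).$$
The map $G$ is monotone and infinitely differentiable.

If $\beta=0$, then $U$ is the gradient of the convex function
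$$h(q)=\sum_i\int_0^{q_i}\chi(a)\,da+\frac2{3m}\sum_{k,i}w_k\big[(Q_i-kq_i)_+^{3/2}+Q_i^{3/2}\big].$$
Set $h=+\infty$ outside $\Delta$. Then $q(\cdot)=\nabla h^*$, and $G$ is the gradient of the convex function $x\mapsto(h^**\varrho)(b-x)$.

**Lemma 3.3.** *In each of the following cases, the weights and $\varepsilon_0$ can be chosen so that the bound holds for all $x\in\mathbb R^m$ and $i\le m$.*

(a) *$\beta=1$: $\;s_i(G'(x))\lesssim i^{-1}\log^2m$.*

(b) *$\beta=1$ and $p>1$: $\;s_i(G'(x))\lesssim_pm^{p-1}i^{-p}$.*

(c) *$\beta=0$: $\;s_i(G'(x))\lesssim i^{-2}m\log^3m$.*

(d) *$\beta=0$ and $p>2$: $\;s_i(G'(x))\lesssim_pm^{p-1}i^{-p}$.*

*Proof.* The neighborhoods in Lemma 3.1 cover the compact set $\Delta$. Choose $4m\varepsilon_0$ smaller than a Lebesgue number of this cover. Then $q(\cdot)$ maps every ball of radius $2\varepsilon_0$ into one of these neighborhoods.

Fix $x$. Combine (3.4) with (3.1), average against $\varrho$, apply Jensen's inequality, and differentiate. For some $q^\circ\in\Delta$ and $S=\operatorname{diag}(d_i(q^\circ))$, this gives
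$$\langle G'(x)\xi,\xi\rangle\ge\|S^{1/2}G'(x)\xi\|^2\qquad\forall\xi.$$
By the Cauchy–Schwarz inequality, $\|S^{1/2}G'(x)S^{1/2}\|\le1$. Let $d_{(1)}\le\dots\le d_{(m)}$ be the ordered entries of $S$. Then
$$s_i(G'(x))\le s_{\lceil i/2\rceil}(S^{-1/2})^2=1/d_{(\lceil i/2\rceil)}. \tag{3.6}$$

It remains to count the small entries. Write $q$ for $q^\circ$ and put $N(s)=\#\{i:d_i(q)\le s\}$. Assume $1/m+\beta/2\le s<m$. Every counted index has $q_i\ge m^{-2}$. It therefore has a *level* $j$, with $0\le j\le2\log_2m$, defined by $2^{-j-1}<Q_{i-1}\le2^{-j}$.

Suppose that $k\in\mathcal K$ satisfies
$$w_k\Big(\beta k+\frac{2^{j/2}k^2}{8m}\Big)>s. \tag{3.7}$$
By the definition of $d_i$, a counted index of level $j$ has $Q_i\le kq_i$. Hence $q_i>2^{-j-1}/(k+1)$. The indices of level $j$ have total mass at most $2^{-j}$, so at most $4k$ of them are counted.

Now let $x_j>0$ be such that (3.7) holds for every $k\in\mathcal K$ with $k\ge x_j$. If such a $k$ exists, the least one is at most $\max\{1,2x_j\}$. If none exists, then $m<2x_j$. In both cases level $j$ contributes at most $4+8x_j$ indices, and so
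$$N(s)\lesssim\log m+\sum_jx_j. \tag{3.8}$$

*Case (a).* Take $w_k=1/|\mathcal K|$ and $x_j=2s|\mathcal K|$. Since $s\ge1/2$, we obtain $N(s)\lesssim s\log^2m$.

*Case (b).* Take $\gamma=(p-1)/2$ and $w_k=(1-2^{-\gamma})(k/m)^\gamma$. Using either term of (3.7), and $s<m$, we may choose
$$x_j\lesssim_pm\min\big\{(s/m)^{1/(1+\gamma)},\ 2^{-j/(4+2\gamma)}\big\}.$$
Apply $\min\{a,a'\}\le a^\vartheta(a')^{1-\vartheta}$ with $\vartheta=(1+\gamma)/p<1$ and sum over $j$. This gives $\sum_jx_j\lesssim_pm(s/m)^{1/p}$. Since $s\ge1/2$ and $p>1$, this bound also absorbs $\log m$. Thus $N(s)\lesssim_pm(s/m)^{1/p}$.

*Case (c).* Take $w_k=1/|\mathcal K|$ and $x_j=3\sqrt{sm|\mathcal K|}$. Since $sm\ge1$, we obtain $N(s)\lesssim\sqrt{sm}\,\log^{3/2}m$.

*Case (d).* Take $w_k=(1-2^{2-p})(k/m)^{p-2}$. We may choose $x_j\lesssim_pm(2^{-j/2}s/m)^{1/p}$. Since $s\ge1/m$ and $p>2$, we again obtain $N(s)\lesssim_pm(s/m)^{1/p}$.

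These four bounds on $N(s)$ are trivial for $s\ge m$. Substituting $s=d_{(i)}$, for which $N(s)\ge i$, and using (3.6) completes the proof. □

**Theorem 3.4.** *Let $\mathcal C=\mathcal H$, $n\ge1$ and $m=n+1$. Consider any deterministic or randomized $n$-evaluation method. In each case below there is a $C^\infty$ operator $F$ with finite-dimensional range, satisfying (M1)–(M3), for which the output obeys the stated bound with probability at least $1/2$.*

(a) *For every $\lambda$: $\;r(x_m)\gtrsim\dfrac{D}{m\log^2m}\min_{k\le m}k\lambda_k$.*

(b) *For $\lambda_k=Lk^{-p}$ with $p>1$: $\;r(x_m)\gtrsim_pLDm^{-p}$.*

(c) *For every $\lambda$: $\;r(x_m)\gtrsim\dfrac{D}{m^2\log^3m}\min_{k\le m}k^2\lambda_k$.*

(d) *For $\lambda_k=Lk^{-p}$ with $p>2$: $\;r(x_m)\gtrsim_pLDm^{-p}$.*

*In (c) and (d), $F$ is the gradient of a convex function.*

*Proof.* Translate so that $u_0=0$, and take $G$ from the corresponding case of Lemma 3.3. For orthonormal vectors $v_1,\dots,v_m$ put
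$$V\xi=\sum_j\xi_jv_j,\qquad\rho=\frac D{9\sqrt m},\qquad F(x)=\Theta\rho\,VG(V^*x/\rho).$$
Then (M1) holds. By Lemma 3.2(i), $G(9,\dots,9)=0$, which gives (M3). By Lemma 3.3, (M2) holds if $\Theta$ is a sufficiently small constant multiple of
$$\frac{\min_{k\le m}k\lambda_k}{\log^2m},\qquad Lm^{1-p},\qquad\frac{\min_{k\le m}k^2\lambda_k}{m\log^3m},\qquad Lm^{1-p},$$
respectively. It therefore suffices to arrange that $r(x_m)\ge\Theta D/(324m)$ with probability at least $1/2$.

We choose the vectors successively from a fixed infinite orthonormal sequence. This is a variant of the near-orthogonality argument of [28]. Suppose that $v_1,\dots,v_{i-1}$ and the random points $x_1,\dots,x_i$ have been defined. An orthonormal sequence converges weakly to zero. By dominated convergence, there is an unused member $v_i$, independent of the seed, such that
$$\mathbb P\Big(\max_{l\le i}|\langle x_l,v_i\rangle|>\rho/m\Big)\le\frac1{2m}.$$
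If $i<m$, answer the query $x_i$ by the formula for $F$ with $q^{[i]}$ in place of $q$. This answer involves only $v_1,\dots,v_i$, and it determines $x_{i+1}$.

With probability at least $1/2$, we have $|\langle x_i,v_j\rangle|\le\rho/m$ whenever $i\le j\le m$. On this event, every $u$ within distance $\varepsilon_0$ of $b-V^*x_i/\rho$ satisfies
$$u_j-u_i\le-\frac6m+\frac4m=-\frac2m\qquad(j>i).$$
By Lemma 3.2(iii), all answers were true values of $F$. For $i=m$, every such $u$ has $u_m\ge2-2/m\ge1$. By Lemma 3.2(ii), the coordinates of $-G(V^*x_m/\rho)$ sum to at least $1/36$. Hence
$$\|F(x_m)\|\ge\frac{\Theta\rho}{36\sqrt m}=\frac{\Theta D}{324m}.\qquad\square$$

We turn to the upper bound. The next algorithm is a center-of-gravity method for a Gaussian weight. It uses a conjugate log-Laplace transform, as does the entropic barrier [6], and it returns an accuracy certificate in the sense of [22].

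**Algorithm 1** (Gaussian cutting-plane method)

**STEP 0:** Take a non-empty closed convex set $X$ in a ball of radius $R$, translated to have center $0$. Take $\tau>0$ and an integer $N\ge1$. Set $\sigma^2=10R^2/N$, $K_0=\mathcal H$ and $j=0$.

**STEP 1:** For $\eta\in\mathcal H$ define
$$\psi_j(\eta)=\log\int_{K_j\cap E}e^{\langle\eta,z\rangle}\,d\gamma_E(z).$$
Here $E$ is any finite-dimensional subspace containing $\eta,g_1,\dots,g_j$, and $\gamma_E$ is the centered Gaussian measure on $E$ with covariance $\sigma^2I$.

**STEP 2:** Choose $y_{j+1}\in\arg\min_X\psi_j^*$ and evaluate $g_{j+1}=F(y_{j+1})$.

**STEP 3:** If some probability vector $\theta$ satisfies
$$\sum_{i\le j+1}\theta_i\langle g_i,y_i-z\rangle\le\tau\qquad\forall z\in X, \tag{3.9}$$
return it and stop.

**STEP 4:** Put $K_{j+1}=\{z\in K_j:\langle g_{j+1},z-y_{j+1}\rangle<0\}$, increase $j$ by one, and return to STEP 1.

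*Remark 3.5.* The algorithm is well defined. If (3.9) cannot be satisfied, the minimax theorem gives $z^\circ\in X$ with $\langle g_i,y_i-z^\circ\rangle>\tau$ for all $i\le j+1$. Thus $X\cap K_j\ne\emptyset$ whenever STEP 1 is reached.

By Fubini's theorem, $\psi_j$ does not depend on $E$. If $P$ is the orthogonal projection onto $\operatorname{span}\{g_1,\dots,g_j\}$, then
$$\psi_j(\eta)=\psi_j(P\eta)+\tfrac12\sigma^2\|\eta-P\eta\|^2.$$
Lemma 2.5 therefore shows that $\psi_j^*$ is finite and differentiable on $K_j$, with $\nabla\psi_j^*=(\nabla\psi_j)^{-1}$. Outside $K_j$ it equals $+\infty$: take $\eta=tg_i$ for a violated inequality and let $t\to\infty$. Finally, $\psi_j^*$ attains its minimum on the weakly compact set $X$.

The hypothesis (M2) enters through the next lemma. It is a quantitative form of Minty's principle [20] that the range of a maximal monotone operator is almost convex, combined with the change of variables formula. Put
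$$\Lambda(\ell)=\sum_i\log_+(\lambda_i/\ell).$$

**Lemma 3.6.** *Assume (M1) and (M2). Let $E_1\subset E$ be subspaces with $\dim E_1=k\ge1$ and $\dim E\le2k$. Let $Y\subset E_1$ be compact, $x^0,v^0\in\mathcal H$, and $R,\Gamma>0$. Suppose that for every $\eta\in Y$ there is $\xi\in E$ with $\|\xi\|\le2R$ and*
$$\langle F(y)-v^0-\eta,\ y-x^0-\xi\rangle\ge-\Gamma\qquad\forall y\in\mathcal H.$$
*If $\ell>0$ and $\Lambda(\ell)\le k$, then $\operatorname{vol}_k(Y)^{1/k}\lesssim(\ell R+\sqrt{\ell\Gamma})/\sqrt k$.*

*Proof.* Put $d=\dim E$ and $\rho=\max\{2R,\sqrt{\Gamma/\ell}\}$. The map
$$T(z)=P_E\big(F(x^0+z)-v^0\big)+\ell z$$
is continuous and strongly monotone on $E$, so it is onto.

Take $\eta\in Y$ with its vector $\xi$, and take $\eta'\in E\cap E_1^\perp$ with $\|\eta'\|\le\ell\rho$. Let $T(z)=\eta+\eta'$. The hypothesis at $y=x^0+z$ reads $\langle\eta'-\ell z,z-\xi\rangle\ge-\Gamma$. Hence
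$$\|z-\xi\|^2\le\rho^2+2\rho\|z-\xi\|,$$
and so $\|z\|\le4\rho$.

Thus the image of the ball of radius $4\rho$ contains the product of $Y$ and a $(d-k)$-dimensional ball of radius $\ell\rho$. By (M2), $|\det T'|\le\prod_{i\le d}(\ell+\lambda_i)$. Writing $\omega_j$ for the volume of the unit ball of $\mathbb R^j$, we obtain
$$\operatorname{vol}_k(Y)\,\omega_{d-k}(\ell\rho)^{d-k}\le\omega_d(4\ell\rho)^d\prod_{i\le2k}(1+\lambda_i/\ell).$$
The product is at most $4^ke^{\Lambda(\ell)}\le(4e)^k$. The claim follows from $\omega_d\le\omega_k\omega_{d-k}$ and $\omega_k^{1/k}\lesssim k^{-1/2}$. □

**Lemma 3.7.** *There is an absolute constant $C_0\ge1$ with the following property. Assume (M1), (M2), and $\|F\|\le LR$ on $X$. If*
$$N>6\sum_i\log_+^2(C_0\lambda_iR^2/\tau),$$
*then Algorithm 1 stops within $N$ evaluations.*

*Proof.* Suppose that it has not stopped after $N$ evaluations.

*Part 1: every cut raises $\min_X\psi_j^*$.* Let $\eta=\nabla\psi_j^*(y_{j+1})$. Then $\langle\eta,y-y_{j+1}\rangle\ge0$ for $y\in X$. Take $E$ containing $\eta,g_1,\dots,g_{j+1}$. The point $y_{j+1}=\nabla\psi_j(\eta)$ is the barycenter of the log-concave probability measure proportional to $e^{\langle\eta,z\rangle}1_{K_j}\,d\gamma_E$. Also $g_{j+1}\ne0$, since the algorithm did not stop. Lemma 2.3 gives
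$$\psi_{j+1}(\eta)\le\psi_j(\eta)+\log(1-1/e)\le\psi_j(\eta)-0.45.$$
For every $y\in X$ it follows that
$$\psi_{j+1}^*(y)\ge\langle\eta,y\rangle-\psi_{j+1}(\eta)\ge\psi_j^*(y_{j+1})+0.45.$$
Since $\psi_0^*\ge0$, we conclude that
$$\min_X\psi_N^*\ge0.45N. \tag{3.10}$$

*Part 2: the normalized cuts have a large determinant.* Let $z$ maximize $\sum_{i\le N}\log\langle g_i,y_i-z\rangle$ over $X$, with the value $-\infty$ outside $K_N$. Such a point exists by weak compactness. Put
$$\pi_i=\langle g_i,y_i-z\rangle>0,\qquad a_i=g_i/\pi_i,\qquad Ac=\sum_ic_ia_i\quad(c\in\mathbb R^N).$$
The optimality condition is
$$\sum_i\langle a_i,z-y\rangle\le0\qquad\forall y\in X. \tag{3.11}$$

The symmetric set $Z=\{\xi:|\langle a_i,\xi\rangle|<1\ \forall i\}$ satisfies $z+Z\subset K_N$. Take $E$ containing $z$, $\eta$ and all $g_i$. Integrating only over $z+Z$ and pairing $\xi$ with $-\xi$ gives
$$\psi_N(\eta)\ge\langle\eta,z\rangle-\frac{\|z\|^2}{2\sigma^2}+\log\gamma_E(Z\cap E).$$
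The last term does not depend on $E$. Hence $\psi_N^*(z)\le N/20-\log\gamma_E(Z\cap E)$.

Multiply $\gamma_E$ by $\exp(-2\sum_i\langle a_i,\xi\rangle^2)\le1$. The resulting measure has mass $\prod_k(1+4\sigma^2s_k(A)^2)^{-1/2}$. After normalization it is a centered Gaussian measure under which each $\langle a_i,\xi\rangle$ has variance at most $1/4$. By Lemma 2.4,
$$\gamma_E(Z\cap E)\ge0.95^N\prod_{k\le N}\big(1+4\sigma^2s_k(A)^2\big)^{-1/2}.$$
Together with (3.10), this yields
$$\sum_{k\le N}\log\big(1+4\sigma^2s_k(A)^2\big)\ge2N/3. \tag{3.12}$$

*Part 3: (M2) bounds the singular values of $A$.* Put $\tau'=N/\sum_i\pi_i^{-1}$ and $\theta_i=\tau'/(N\pi_i)$, so that $\theta$ is a probability vector. Apply (3.11) to the point $z^\circ$ of Remark 3.5. This gives $\sum_i\langle g_i,y_i-z^\circ\rangle/\pi_i\le N$, and hence $\tau'\ge\tau$.

Fix $1\le k<N$ with $s_{k+1}(A)>0$, and put $b=\tau's_{k+1}(A)/N$. There is a $k$-dimensional subspace $W\subset\mathbb R^N$ on which
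$$\sum_i\theta_ic_i=0,\qquad\|(\tau'/N)Ac\|\ge b\|c\|.$$
For $c\in W$ with $\|c\|_\infty\le1$, the numbers $\theta_i^c=\theta_i(1+c_i)$ form a probability vector. Define
$$x^c=\sum_i\theta_i^cy_i\in X,\qquad v^c=\sum_i\theta_i^cg_i=v^0+(\tau'/N)Ac.$$
Average the inequalities $\langle F(y)-g_i,y-y_i\rangle\ge0$ with these weights. For every $y\in\mathcal H$ we get
$$\begin{aligned}-\langle F(y)-v^c,y-x^c\rangle&\le\sum_i\theta_i^c\langle g_i,y_i-x^c\rangle\\&=\sum_i\theta_i^c\pi_i+\langle v^c,z-x^c\rangle\le2\tau'+2R\|v^c-v^0\|.\end{aligned}\tag{3.13}$$
The last step uses $\langle v^0,z-x^c\rangle\le0$, which follows from (3.11).

Let $E_1=AW$, and let $Y$ be the set of those vectors $v^c-v^0$ whose norm is at most $b\sqrt k$. We claim that $\operatorname{vol}_k(Y)\ge(b/e)^k$.

To see this, let $\eta$ be centered Gaussian on $E_1$ with covariance $(b^2/4)I$, and let $c\in W$ solve $(\tau'/N)Ac=\eta$. Consider the $N$ coordinates of $c$ and the $k$ coordinates of $\eta/b$ in an orthonormal basis. Each has variance at most $1/4$, and the variances sum to at most $k/2$. A centered variable of variance $v\le1/4$ lies in $[-1,1]$ with probability at least $1-v\ge e^{-2v}$. Lemma 2.4 therefore gives $\mathbb P(\eta\in Y)\ge e^{-k}$. The density of $\eta$ is at most $b^{-k}$, which proves the claim.

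The vectors $x^c-x^0$ have norm at most $2R$ and span at most $k$ dimensions. By (3.13), Lemma 3.6 applies with $\Gamma=2\tau'+2Rb\sqrt k$. Whenever $\Lambda(\ell)\le k$, it gives
$$b\sqrt k\lesssim\ell R+\sqrt{\ell\tau'}+\big(\ell R\,b\sqrt k\big)^{1/2},$$
and hence $b\sqrt k\lesssim\ell R+\sqrt{\ell\tau'}$. Recall that $s_{k+1}(A)=Nb/\tau'$ and $\tau'\ge\tau$. With $t=\ell R^2/\tau$ and an absolute constant $C_1\ge40$, we obtain
$$4\sigma^2s_{k+1}(A)^2\le\frac{C_1N}{k+1}\max\{t,t^2\}\qquad\text{whenever }\Lambda(\ell)\le k. \tag{3.14}$$
This also holds for $k=0$. In that case $\ell\ge L$, and $s_1(A)\le\sum_i\|g_i\|/\pi_i\le NLR/\tau$.

*Part 4: comparison.* Put $\delta=1/(36C_1)$ and $\ell_*=\delta\tau/R^2$. Let $j_k$ be the least integer $j\ge0$ with $\Lambda(e^j\ell_*)\le k$. By (3.14) and $\log(1+x)\le\sqrt x$,
$$\log\big(1+4\sigma^2s_{k+1}(A)^2\big)\le2j_k+\frac16\sqrt{\frac N{k+1}}.$$
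Summing over $0\le k<N$ and using (3.12) gives $N\le6\sum_kj_k$. On the other hand,
$$\sum_{k\ge0}j_k=\sum_{j\ge0}\lceil\Lambda(e^j\ell_*)\rceil\le\sum_i\lceil\log_+(\lambda_i/\ell_*)\rceil^2\le\sum_i\log_+^2(e\lambda_i/\ell_*).$$
For $C_0=e/\delta$ this contradicts the choice of $N$. □

**Lemma 3.8.** *Assume (M1) and (M2). Let $w=J_\kappa a$, and suppose that $x\in\mathcal C$ and $R>0$ are given with $\|x-w\|\le R$. Then a point $x^+\in\mathcal C$ with $\|x^+-w\|\le R/4$ can be found with at most*
$$2+6\sum_i\log_+^2(64C_0\lambda_i/\kappa)$$
*evaluations.*

*Proof.* Evaluate $F(x)$, and put $F_0=F-F(x)$ and $X_0=\{z\in\mathcal C:\|z-x\|\le R\}$. Let
$$\varphi(z)=\langle F(x),z\rangle+\frac\kappa2\|z-a\|^2+\text{const},$$
with the constant chosen so that $\min_{X_0}\varphi=0$. The definition of $w$ gives
$$\langle F_0(w),y-w\rangle+\varphi(y)-\varphi(w)\ge\frac\kappa2\|y-w\|^2\qquad\forall y\in\mathcal C. \tag{3.15}$$
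Taking $y$ to be the minimizer of $\varphi$ on $X_0$ shows that $\varphi(w)\le2LR^2$.

In $\mathcal H\times\mathbb R$ define
$$X=\{(z,t):z\in X_0,\ \varphi(z)\le LRt,\ t\le2R\},\qquad\widehat F(z,t)=(F_0(z),LR).$$
The operator $\widehat F$ satisfies (M1) and (M2). The set $X$ lies in the ball of radius $\sqrt2R$ about $(x,R)$, and $\|\widehat F\|\le\sqrt2LR$ on $X$. By Lemma 3.7, Algorithm 1 with $\tau=\kappa R^2/32$ stops within the stated budget.

The point $\widehat w=(w,\varphi(w)/(LR))$ belongs to $X$. By monotonicity and (3.15), each query $(y_i,t_i)$ satisfies
$$\langle\widehat F(y_i,t_i),(y_i,t_i)-\widehat w\rangle\ge\frac\kappa2\|y_i-w\|^2.$$
By (3.9) and convexity, $x^+=\sum_i\theta_iy_i$ is within $R/4$ of $w$. □

**Theorem 3.9.** *Let $\lambda_k=Lk^{-p}$ with $p>0$. Then $e_n(\lambda)\lesssim_pLDn^{-p}$ for all $n\ge1$. Consequently, for $p>1$,*
$$LDn^{-p}\lesssim_pe_n(\lambda)\lesssim_pLDn^{-p}.$$

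*Proof.* We use recursive regularization [1, 10, 16]. Fix $\kappa_0>0$, and put $\kappa_j=2^j\kappa_0$, $R_j=4^{-j}D$ and $x_0=a_0=u_0$. Write $w_j=J_{\kappa_j}a_j$. By Lemma 2.1(i), $\|w_0-x_0\|\le R_0$.

Given $\|w_j-x_j\|\le R_j$, use Lemma 3.8 to find $x_{j+1}\in\mathcal C$ within $R_{j+1}$ of $w_j$. Set $a_{j+1}=(a_j+x_{j+1})/2$. Then $w_{j+1}$ is the resolvent at $x_{j+1}$, with parameter $\kappa_j$, of the operator $F+\kappa_j(\cdot-a_j)$. The variational inequality for this operator has the solution $w_j$. Lemma 2.1(i) therefore gives
$$\|w_{j+1}-x_{j+1}\|\le R_{j+1},\qquad\|w_{j+1}-w_j\|\le R_{j+1}.$$
This continues the induction. It also yields
$$\kappa_{j+1}\|w_{j+1}-a_{j+1}\|\le\kappa_j\|w_j-a_j\|+2\kappa_jR_{j+1},$$
so $\kappa_j\|w_j-a_j\|\le2\kappa_0D$ for all $j$.

Stop at the first $j$ with $\kappa_j\ge L$. By Lemma 2.1(ii),
$$r(x_j)\le2\kappa_0D+3LR_j\le5\kappa_0D.$$
Comparison with an integral gives
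$$\sum_i\log_+^2(64C_0Li^{-p}/\kappa)\le2p^2(64C_0L/\kappa)^{1/p}.$$
Thus a stage with $\kappa_j<L$ costs $\lesssim_p(L/\kappa_j)^{1/p}$ evaluations. The total is at most $C_p(L/\kappa_0)^{1/p}$ for some constant $C_p$. Choose $\kappa_0=L(C_p/n)^p$. The lower bound is Theorem 3.4(b). □

## 4. Applications

We first compare the method (1.1) with these bounds. The proof treats a step of (1.1) as an inexact resolvent step, as in [27], and compares it with the exact Halpern iteration.

**Corollary 4.1.** *Assume (M1)–(M3), and run (1.1) with $\zeta_0=\mu/L$ and $\alpha_n=1/(n+2)$. Then*
$$\min_{n<N}r(u_n)\le\frac{\sqrt{12}\,LD}{\mu(1-\mu)N}. \tag{4.1}$$
*Hence, for $\lambda_k=Lk^{-p}$ with $0<p\le1$ and $n\ge2$,*
$$\frac{LD}{n\log^2n}\lesssim e_n(\lambda)\lesssim\frac{LD}n.$$
*For this $\zeta_0$ and any $\lambda$, no choice of weights $\alpha_n\in[0,1]$ improves the worst-case order in (4.1).*

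*Proof.* The quotient in the step size rule is at least $\mu/L$, so $\zeta_n=\zeta_0$ for all $n$. Put $d_n=u_n-y_n$. Since $y_n=P_{\mathcal H_n}(u_n-\zeta_0F(u_n))$, we have $\|t_n-y_n\|\le\mu\|d_n\|$. The outer normal of $\mathcal H_n$ lies in the normal cone $N_{\mathcal C}(y_n)$, so
$$u_n-t_n\in\zeta_0(F+N_{\mathcal C})(y_n).$$

Let $J=J_{1/\zeta_0}$, $z_0=u_0$, $z_{n+1}=\alpha_nu_0+(1-\alpha_n)Jz_n$ and $v_n=z_n-Jz_n$. Then $v_n\in\zeta_0(F+N_{\mathcal C})(Jz_n)$, and $\|v_n\|\le2D/(n+1)$ by Lemma 2.2. Expanding the squares and using monotonicity and Young's inequality, we find
$$\begin{aligned}\|t_n-Jz_n\|^2-\|u_n-z_n\|^2&=\|t_n-y_n\|^2-\|d_n-v_n\|^2-2\langle y_n-Jz_n,u_n-t_n-v_n\rangle\\&\le-\mu(1-\mu)\|d_n\|^2+\frac\mu{1-\mu}\|v_n\|^2.\end{aligned}$$
Now $(n+2)(u_{n+1}-z_{n+1})=(n+1)(t_n-Jz_n)$. Multiplying by $(n+1)^2$ and summing gives
$$\sum_{n<N}(n+1)^2\|d_n\|^2\le\frac{4ND^2}{(1-\mu)^2}.$$
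Since $\sum_{n<N}(n+1)^2\ge N^3/3$, Lemma 2.1(iii) yields (4.1). Each iteration uses two evaluations, so the bounds on $e_n(\lambda)$ follow from (4.1) and Theorem 3.4(a).

For the last claim take $\mathcal C=\mathcal H$, a unit vector $v$, and
$$F(x)=\frac L{4N}\big(\langle x-u_0,v\rangle-D\big)v.$$
Its derivative has rank one, so (M1)–(M3) hold for every $\lambda$. By induction, $0\le\langle u_n-u_0,v\rangle\le nD/(4N)$ for $n\le N$. Thus $r(u_n)\ge3LD/(16N)$. □

Next we allow arbitrary spectra.

**Corollary 4.2.** *For any $\lambda$ and $\varepsilon>0$, let $n(\varepsilon)$ be the least $n\ge1$ with $e_n(\lambda)\le\varepsilon$. Put*
$$M=\min_{k\ge1}k(1+\lambda_kD/\varepsilon),\qquad\mathcal L=\log(2+LD/\varepsilon).$$
*Then $M\mathcal L^{-2}\lesssim n(\varepsilon)\lesssim M\mathcal L^3$.*

*Proof.* Let $n=n(\varepsilon)$. By Theorem 3.4(a), some $k\le n+1$ satisfies $k\lambda_kD/\varepsilon\lesssim n\log^2(n+1)$. Hence $M\lesssim n\log^2(n+1)$. Either $n\ge M$, or $n<M\le1+LD/\varepsilon$ and so $\log(n+1)\le\mathcal L$. This proves the lower bound.

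For the upper bound we use inexact resolvents, as in [11]. Fix $k$ and put
$$\kappa=64C_0\lambda_k+\frac\varepsilon D,\qquad T=\Big\lceil\frac{\kappa D}\varepsilon\Big\rceil,\qquad\delta=\frac\varepsilon{(T+1)(\kappa+L)}.$$
Let $z_i$ be the sequence of Lemma 2.2 for $J_\kappa$, started at $u_0$. Then $\|z_i-u^*\|\le D$ and $r(J_\kappa z_T)\le2\varepsilon$.

Let $\tilde z_i$ be the sequence obtained when each resolvent is replaced by a point of $\mathcal C$ within $\delta$ of it. For $i\le T$ we have $\tilde z_i\in\mathcal C$ and $\|\tilde z_i-z_i\|\le i\delta\le D$. Hence $\|\tilde z_i-J_\kappa\tilde z_i\|\le2D$.

Each approximation therefore needs $\lceil\log_4(2D/\delta)\rceil\lesssim\mathcal L$ applications of Lemma 3.8. Each application costs $\lesssim k\mathcal L^2$ evaluations, since the terms with index at least $k$ vanish. The approximation of $J_\kappa\tilde z_T$ lies within $(T+1)\delta\le\varepsilon/L$ of $J_\kappa z_T$, so its residual is at most $5\varepsilon$. The total cost is $\lesssim k(1+\lambda_kD/\varepsilon)\mathcal L^3$. Replace $\varepsilon$ by $\varepsilon/5$ and minimize over $k$. □

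For minimization problems the threshold moves from $p=1$ to $p=2$.

**Corollary 4.3.** *Let $\mathcal C=\mathcal H$, $\lambda_k=Lk^{-p}$ and $n\ge2$. Restrict (M1)–(M3) to operators $F=\nabla\varphi$ with $\varphi$ convex. For $p>2$, the optimal worst-case gradient norm after $n$ gradient evaluations has order $LDn^{-p}$, with constants depending on $p$. For $0<p\le2$, it lies between constant multiples of $LD/(n^2\log^3n)$ and $LD/n^2$. The same bounds, multiplied by $D$, hold for $\varphi(x)-\min\varphi$.*

*Proof.* The lower bounds for the gradient are Theorem 3.4(c) and (d). For $p>2$ the upper bound is Theorem 3.9. For $p\le2$ it is known [16]. It also follows from the proof of Theorem 3.9 if Lemma 3.8 is replaced by $O(\sqrt{L/\kappa})$ steps of the accelerated gradient method [25].

In that proof $\|x_{j+1}-x_j\|\le5R_j/4$, so the output satisfies $\|x-u^*\|\le3D$. Hence $\varphi(x)-\min\varphi\le3D\|\nabla\varphi(x)\|$.

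The hard function in Theorem 3.4 is
$$\varphi(x)=\Theta\rho^2(h^**\varrho)(b-V^*x/\rho),$$
and its minimum is $0$. By (3.5), $h(0,\dots,0,a)\le4a^{3/2}$. Taking $a=1/36$ shows that $h^*(u)\ge1/108$ whenever $u_m\ge1$. Thus $\varphi(x_m)\gtrsim\Theta D^2/m$, as required. □

In particular, a pointwise bound on the trace of the Hessian does not by itself improve the exponent of the accelerated gradient method. The improvements in [18] for non-quadratic functions use a Lipschitz Hessian as well, and some such additional hypothesis is necessary.

*Remark 4.4.* The operators of Theorem 3.4 depend on finitely many coordinates, so they map weakly convergent sequences to strongly convergent ones. Their bi-functions therefore satisfy all the hypotheses (Φ1)–(Φ4) of [21], with $c_1=c_2=L/2$.

In cases (a) and (b) we may take $\Theta\le L$. Lemma 3.1, (3.4) and Jensen's inequality then give
$$\langle F(x)-F(y),x-y\rangle\ge\frac1{2L}\|F(x)-F(y)\|^2.$$
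Thus $I-F/L$ is nonexpansive and weakly continuous, and these lower bounds also apply to the fixed point problems of [21, Corollary 4.2].

## 5. Illustrations

**Example 5.1.** The operator in [21, Example 5.2] is $(Fu)(t)=\int_0^tu(s)\,ds$ on $L^2([0,1])$. It is monotone, and its singular values are $\lambda_k=2/((2k-1)\pi)$; see [8]. Since $k\lambda_k\ge1/\pi$, Theorem 3.4(a) and (4.1) give
$$\frac D{n\log^2n}\lesssim e_n(\lambda)\lesssim\frac Dn.$$
This is a statement about all operators obeying these singular value bounds, and not about the single linear problem. If the bounds are replaced by $k^{-1-\delta}$ for any $\delta>0$, the optimal order becomes $Dn^{-1-\delta}$. By Corollary 4.1, the method (1.1) with $\zeta_0=\mu/L$ remains at order $D/n$.

**Example 5.2.** Nonlinearity cannot be replaced by the usual skew-adjoint examples. Let $\mathcal C=\mathcal H$ and $F(x)=S(x-u^*)$, where $S$ is skew-adjoint and $s_k(S)\le\lambda_k=Lk^{-p}$. Following the classical polynomial argument (cf. [23]), put
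$$P(t)=(-1)^k\,\frac{T_{2k+1}(t/\lambda_{k+1})}{(2k+1)\,t/\lambda_{k+1}}\prod_{i\le k,\ s_i(S)>0}\Big(1-\frac{t^2}{s_i(S)^2}\Big),$$
where $T_{2k+1}$ is the Chebyshev polynomial. Then $P$ is even, has degree at most $4k$, and satisfies $P(0)=1$. On the spectrum of $|S|$ we have $|tP(t)|\le\lambda_{k+1}/(2k+1)$.

Since $|S|^2=-S^2$, minimizing the residual over a Krylov space of dimension $4k$ gives residual at most $\lambda_{k+1}D/(2k+1)$. These affine problems are therefore solved at the rate $n^{-1-p}$. For $p>1$, the nonlinear problems are harder by a factor of order $n$ compared with this rate.

## 6. Conclusion

For monotone $C^1$ operators on an infinite-dimensional Hilbert space, pointwise decay $k^{-p}$ of the singular values of the derivative yields the optimal residual exponent $\max\{1,p\}$. Up to and including the decay of the Volterra operator, the best iterate of the suitably tuned Halpern-type method is optimal within a factor $\log^2n$. For faster decay, a cutting-plane method attains the exact optimal order $n^{-p}$.

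The logarithmic gaps for $p\le1$, and for $p\le2$ in convex minimization, remain open. The cutting-plane method uses $D$ and $\lambda$, and we make no claim about its arithmetic cost. Our lower bounds apply to the larger pseudo-monotone class of [21], but the upper bounds are proved only for monotone variational inequalities.
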